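# Complete Causal Discovery when the Oracle Is Arbitrarily Wrong about $k$ Pairs of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes proved that logical causal inference (LoCI) is sound and complete under latent confounding and selection bias, provided the independence oracle never errs. We extend this guarantee to an oracle that may answer *every* query about $k$ unknown pairs of variables adversarially. On $n$ variables this permits $k\,2^{n-2}$ wrong answers. Our algorithm reports exactly the edge marks and non-adjacencies that remain identifiable. It works for any subset-closed family $\mathcal F$ of conditioning sets, in time $|\mathcal F|\,n^{O(k+1)}$. With all conditioning sets available it also finds the invariant adjacencies, and stays polynomial in the number of tests up to $k=O(n/\log n)$. Under the Exponential Time Hypothesis, time $2^{O(n)+o(k)}$ is impossible.

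## 1 Introduction

Conditional independencies can reveal causal relations even when common causes are hidden and the sample is selected. The augmented FCI algorithm (Zhang, 2008) and the LoCI algorithm (Claassen and Heskes, 2011) both recover all invariant features of the partial ancestral graph (PAG). Both guarantees assume that every independence decision is correct. A single wrong decision can produce false causal claims.

Claassen and Heskes observe that their method can discard doubtful decisions at the price of completeness. This requires knowing which decisions to doubt. Errors also need not be isolated: a test that misses the dependence between two variables may miss it under every conditioning set. Can soundness and completeness both be kept when nothing reported about a few unknown pairs can be trusted?

**Related work**

Conservative and majority rules compare several separating sets before orienting an edge (Ramsey et al., 2006; Colombo and Maathuis, 2014). Claassen and Heskes (2012) process logical statements in order of reliability. These methods have no completeness guarantee under errors. Hyttinen et al. (2014) and Magliacane et al. (2016) minimize violated constraints with a general solver, over $2^{\Theta(n^2)}$ candidate structures. Faller and Janzing (2025) study which redundant tests help to correct errors.

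The closest work is by Harviainen et al. (2026), who allow $k$ wrong *answers* and no hidden variables. They obtain time $n^{2k+O(1)}2^n$ for undirected graphs. For directed acyclic graphs (DAGs) they obtain $n^{2k+O(1)}2^{n(k+O(1))}$ by trying every set of wrong answers. That strategy carries over to LoCI, as does guessing a separating set for each of $k$ corrupted pairs. Either way, the number of tests is raised to the power $k$.

Here we allow $k$ corrupted *pairs*, together with latent and selection variables, and remove $k$ from that exponent. The corrupted answers need not determine a unique PAG. We show that a list of only $n^{O(k)}$ PAGs accounts for every causal order compatible with them, and we construct this list. For $k=0$ and all conditioning sets, the conclusion is that of Theorem 1 of Claassen and Heskes (2011).

Section 2 collects background and Section 3 defines the error model. Section 4 gives the structural results, and Section 5 the algorithm and lower bound. Proofs are in the Appendix.

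## 2 Background

### 2.1 Mixed graphical models

We use the terminology of Richardson and Spirtes (2002). Graphs have node set $V$, with $|V|=n\ge2$, and directed, bidirected and undirected edges. A graph is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint, or at an endpoint of an undirected edge. We write $x\perp y\mid Z$ for m-separation, with $x,y\notin Z$. An ancestral graph is *maximal* (a MAG) if every non-adjacent pair has a separator. The PAG shows the edge marks shared by all MAGs with the same separations.

A *collider path* has only colliders as interior nodes. We write $xy$ for an unordered pair, and $Z+w$, $Z-w$ for adding and removing a node.

### 2.2 Causal systems and their order

A *system* is a causal DAG over $V$, latent nodes and selection nodes $S$. Its independencies are its d-separations given $S$. We write $x\Rightarrow(y\cup S)$ if there is a directed path from $x$ to $y$ or to $S$.

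A *model* is an ancestral graph with a set $\Sigma\subseteq V$ that has no arrowheads and contains all endpoints of undirected edges. Put $x\preceq y$ if $x\in\Sigma$ or there is a directed path, possibly trivial, from $x$ to $y$. This relation is transitive, and antisymmetric outside $\Sigma$. An edge $xy$ has a tail at $x$ exactly when $x\preceq y$. Define
$$\operatorname{an}(B)=\Sigma\cup\{x: x\preceq y\text{ for some }y\in B\},$$
and call $I$ *ancestral* if $\operatorname{an}(I)=I$.

The model of a system is its MAG, with $\Sigma=\{x:x\Rightarrow S\}$. It has the same independencies, and for $x\ne y$ the relation $x\preceq y$ means $x\Rightarrow(y\cup S)$. Every MAG is the MAG of a system (Richardson and Spirtes, 2002, §§4, 6).

A *$Z$-path* is a path with no tail at a node of $Z$. The next lemma collects standard facts; compare the pruning test of Darwiche (2009) and the ancestral separators of Tian et al. (1998).

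**Lemma 1.** In a model, $x\perp y\mid Z$ holds iff no $Z$-path inside $\operatorname{an}(x,y,Z)$ joins $x$ and $y$. When it holds:

1. $Z\cap I$ separates $x,y$ for every ancestral $I\ni x,y$, and so does $\operatorname{an}(x,y)\setminus\{x,y\}$.
2. If $w\in Z$ and $w\perp x\mid Z-w$, then $x\perp y\mid Z-w$.
3. If $w\in Z$ and $w\notin\operatorname{an}(x,y,Z-w)$, then $w\perp x\mid Z-w$ or $w\perp y\mid Z-w$.

### 2.3 Known properties of the PAG

Call an arrowhead *fixed* if it appears in the PAG, and an edge *plain* if it has no fixed arrowhead. The *buckets* are the connected components of the graph of plain edges. We use the following published results.

**Proposition 2.** Let $H$ be a MAG.

1. Its PAG can be computed in polynomial time from its skeleton and one separator for each non-adjacent pair (Zhang, 2008).
2. From the PAG one obtains in polynomial time an equivalent MAG $G$ in which every edge with exactly one fixed arrowhead is directed, and every undirected edge is undirected in the PAG (Zhang, 2008, Theorem 2).
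3. Edges inside a bucket are plain. If $qx$ has a fixed arrowhead at $x$, and $x'$ is in the bucket of $x$, then $qx'$ is an edge with a fixed arrowhead at $x'$. It has a fixed arrowhead at $q$ iff $qx$ does (Ali et al., 2005; Zhang, 2008, Theorem 1 and Appendix A).
4. Suppose no proper subsequence of a collider path is a collider path with the same endpoints, counting a single edge as one. Then it is a collider path in every equivalent MAG (Zhao et al., 2005).

The procedure **Build** applies items 1 and 2 to a skeleton and recorded separators. It fails unless the result is an ancestral graph with that skeleton and those separations. We regard its output $G$ as a model, with $\Sigma_G$ the set of endpoints of undirected edges.

Write $x\sqsubseteq y$ if some path from $x$ to $y$, possibly trivial, has no fixed arrowhead pointing back towards $x$. Let $\operatorname{Poss}(x,y)=\{z:z\sqsubseteq x\text{ or }z\sqsubseteq y\}$.

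## 3 Inference from an unreliable oracle

### 3.1 Admissible systems

Let $\mathcal F$ be a nonempty family of subsets of $V$ that is closed under taking subsets. Examples are $2^V$ and the sets of size at most $d$. A *table* $T$ answers "independent" or "dependent" to each query $(x,y\mid Z)$ with $Z\in\mathcal F$.

We allow isolated errors as well as corrupted pairs. Fix a *budget* $(p,e)$ and put $k=p+e$.

**Definition.** A system, or its MAG, is *admissible* if there is a set of at most $p$ pairs outside which it disagrees with at most $e$ answers of $T$.

A *causal statement* is a Boolean combination of atoms $x\Rightarrow(y\cup S)$ and $x\Rightarrow S$. It is *identifiable* if it holds in every admissible system. An adjacency or non-adjacency is *invariant* if it holds in every admissible MAG. An edge mark is *invariant* if it occurs in every admissible MAG that has the edge.

**Example 1.** Let $c$ have $4p+2$ independent parents and one child $d$, and let $e=0$. For two parents $a,a'$, the independence $a\perp a'$ is destroyed by conditioning on $c$, while $a\perp d\mid c$ is minimal. The LoCI rules then give $c\Rightarrow d$, using only the pairs $aa'$ and $ad$.

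There are $2p+1$ such derivations that use no pair in common. An admissible system differs from the true one on at most $2p$ pairs, so $c\Rightarrow d$ is identifiable. This remains so if the oracle declares $c$ and $d$ independent given every set, in which case LoCI deletes their edge.

### 3.2 Adding edges without changing the causal order

Listing all admissible equivalence classes would be too expensive. Every single statement $x\perp y\mid Z$ is the only independence of some DAG, so one corrupted pair can already leave $2^{n-2}$ classes. We look instead for denser models with the same causal order. Such supergraphs were used for tests of bounded order by Spirtes (2001) and Kocaoglu (2023).

Let $E$ contain the skeleton of a model $M$. Let $M^E$ have skeleton $E$, with a tail at $x$ on $xy$ if $x\preceq y$ in $M$, and an arrowhead otherwise.

**Lemma 3.** $M^E$ is a model with the same $\Sigma$ and $\preceq$ as $M$. Its separations hold in $M$, and persist when $E$ shrinks. If it is maximal, it is the model of a system.

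We cannot simply leave all corrupted pairs adjacent.

**Example 2.** The MAG with edges $a\leftrightarrow u\to b$ and $a\leftarrow v\leftrightarrow b$ has two separations: $u\perp v$ and $a\perp b\mid\{u,v\}$. If the oracle misses the first, the table exactly fits another class. In that class $u\preceq a$ or $v\preceq b$ must hold, since otherwise $a\leftrightarrow u\leftrightarrow v\leftrightarrow b$ would be an open path. Both alternatives are false in the true MAG.

So some hidden separators must be recovered. Naming an arbitrary separator takes about $n$ bits. We will show that $O(\log n)$ bits per deleted pair are enough.

## 4 A characterization of the missing separations

Fix a model $M$ and a maximal $H=M^E$. Let $G$ be the output of Build for $H$. The algorithm knows $G$ and its PAG, but neither $M$ nor $H$. The symbols $\preceq$ and $\operatorname{an}$ refer to $M$, and $\operatorname{Poss}$ refers to the PAG of $H$. For a set $N$ of pairs that are non-adjacent in $M$, write $H-N=M^{E\setminus N}$.

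A *discrepancy* is a query that is a separation in $M$ but not in $H$.

### 4.1 Tracing a discrepancy to an edge

**Lemma 4.** Suppose $x\perp y\mid W$ holds in $M$ but not in $M^{E'}$. Then some $a,b\in\operatorname{an}(x,y,W)\setminus W$ are separated by $W$ in $M$, and joined in $M^{E'}$ by an edge or by a collider path with interior in $W$.

When $a$ and $b$ are non-adjacent, the PAG supplies a separator for one of the surplus edges.

**Lemma 5.** Suppose $a\perp b\mid W$ in $M$. Suppose that in $H$ the nodes $a,b$ are non-adjacent and joined by a collider path with interior in $W$. Then $H$ has an edge $xy$ with $x\in W$, $y\in W\cup\{a,b\}$ and $x\not\preceq y$, such that in $M$
$$x\perp y\ \big|\ (W\cap\operatorname{Poss}(x,y))\setminus\{x,y\}.\tag{1}$$

Lemmas 4 and 5 together give:

**Corollary 6.** If $(u,v\mid W)$ is a discrepancy, then $H$ has an edge $xy$ inside $\operatorname{an}(u,v,W)$ whose endpoints are separated in $M$ by $W$ or by the set in (1).

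When $a$ and $b$ are adjacent, the arrowheads on the collider path need not be fixed. This case needs another construction.

Fix $W$. In a model, the *blocks* of an ancestral set $I$ are the components of the subgraph on $I$ after deleting every edge with a tail in $W$. A block $C$ is *proper* if it meets $W\setminus\Sigma$. Its *scope* consists of $C\cap W$ and all $q\in W$ joined to $C$ by an edge with a tail at $q$. Let $\operatorname{Sc}(W)$ be the family of scopes of the proper blocks of $\operatorname{an}_G(W)$ in $G$. It has at most $n$ members.

**Lemma 7.** Suppose $a\perp b\mid W$ in $M$ and $W\subseteq\operatorname{an}(a,b)$. Suppose $H$ has a collider path between $a$ and $b$ with nonempty interior in $W$. Then there is a discrepancy $(u,v\mid Q\setminus\{u,v\})$ with
$$Q\in\operatorname{Sc}(W),\qquad u\in Q,\qquad \operatorname{an}(Q,v)\subsetneq\operatorname{an}(a,b).$$

In words: the obstruction shows up at a strictly lower place in the causal order, and $G$ gives a short list of candidates for that place.

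### 4.2 Shrinking a separator

Lemma 7 needs a separator consisting of ancestors. To reach one we use a small amount of guessed information.

Number $V$ so that the directed edges of $M$ point from earlier to later nodes. With $\nu(x)$ the number of $x$, put
$$\operatorname{rank}(B)=\sum_{x\in\operatorname{an}(B)}2^{\nu(x)}.$$

For admissible $M$, *correct advice* consists of:

- sets of pairs $\mathcal C_0\subseteq\mathcal C$, of sizes at most $p$ and $k$, such that all wrong answers concern pairs in $\mathcal C$ and at most $e$ concern pairs outside $\mathcal C_0$;
- the order that $\nu$ induces on the set $U$ of endpoints of $\mathcal C$, and the set $U\cap\Sigma$;
- for each $xy\in\mathcal C$, whether $x\preceq y$ and whether $y\preceq x$.

This takes $O(k\log n)$ bits.

For $ab\in\mathcal C$, call the $\preceq$-maximal elements of $\{a,b\}\setminus\Sigma$ its *tops*. Let $X_{ab}$ consist of the nodes $w\in U\setminus(\Sigma\cup\{a,b\})$ such that, for every top $v$,
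$$w\text{ is later than }v,\qquad\text{or}\qquad wv\in\mathcal C\text{ and }w\not\preceq v.$$
The advice determines $X_{ab}$, and this set is disjoint from $\operatorname{an}(a,b)$.

The *pruning sequence* of a set $Z$ for $ab$ starts with $Z$ and repeatedly applies the first applicable rule to the current set $Z'$:

1. If $G$ has $w\perp a\mid Z'-w$ or $w\perp b\mid Z'-w$ for some $w\in Z'$, remove $w$. Break ties in a fixed way.
2. Remove the latest node of $Z'\cap X_{ab}$.

**Lemma 8.** Assume correct advice, $ab\in\mathcal C$, and $a\perp b\mid Z$ in $M$. Assume that every discrepancy given a proper subset of $Z$ concerns a pair in $\mathcal C$. Then some $Z^*$ in the pruning sequence separates $a,b$ in $M$ and satisfies one of the following:

1. $Z^*\subseteq\operatorname{an}(a,b)$.
2. There is a discrepancy $(w,v\mid Z^*-w)$ with $w\in Z^*$, $v\in\{a,b\}$ and $\operatorname{rank}(v,Z^*)<\operatorname{rank}(a,b)$.

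## 5 Reconstructing the invariant features

### 5.1 Inference procedure

Section 4 uses three operations on a set $Z$:

- pass to $(Z\cap\operatorname{Poss}(x,y))\setminus\{x,y\}$ for some $x,y$;
- pass to $Q\setminus\{u,v\}$ for some $Q\in\operatorname{Sc}(Z)$ and some $u,v$;
- pass to a member of a pruning sequence of $Z$, optionally removing one more node.

Let $\mathcal N(Z)$ be the family of sets reachable by at most three operations. It is computable from $G$, its PAG and the advice in time $n^{O(1)}$, with an absolute exponent.

For $W\in\mathcal F$, let $N(W)$ be the set of edges of $H$ whose endpoints are separated by $W$ in $M$. Call $W$ *stable* if every separation of $M$ given $W$ holds in $H-N(W)$.

A *lead* for $W$ is an edge $ab$ of $H$ together with a set $Z\subseteq W$ that separates $a,b$ in $M$ and satisfies $Z\cap\operatorname{an}(a,b)\neq W$. Its rank is $\operatorname{rank}(a,b)$.

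**Lemma 9.** Assume correct advice, and that every discrepancy given a proper subset of $W$ concerns a pair in $\mathcal C$.

1. If $W$ is not stable, there is a lead with its set in $\mathcal N(W)$.
2. For every lead $(ab,Z)$, one of the following holds:
   - There is a lead of smaller rank with its set in $\mathcal N(Z)$.
   - There are $Z^*\in\mathcal N(Z)$ and $N\subseteq E\cap\mathcal C$ with $ab\in N$, such that all pairs in $N$ have the same rank and are separated by $Z^*$ in $H-N$.

In words: following leads downwards ends at corrupted edges that can be deleted. Every lead that is followed is eventually deleted, so its description can be charged to its pair.

### 5.2 The robust algorithm

Algorithm 1 describes one *run*, which depends on the advice and on some choices. The default choice in line 3 is DELETE with the empty subset of $\mathcal C$.

```
Input : table T, budget (p,e), advice, choices
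 1: E ← all pairs;  G ← Build
 2: for each query (x,y | W) with xy ∉ C0, by increasing |W|:
 3:   while G and T disagree on it, choose one of:
 4:     SKIP:   go to the next query
 5:     DELETE: remove from E the pairs outside C that T separates
                by W, and a chosen subset of C;
                record W as their separator;  G ← Build
 6:     REPAIR: push a chosen pair with a chosen set from 𝒩(W)
 7:             while the stack has a top entry (ab, Z), either
 8:               push a chosen pair with a chosen set from 𝒩(Z), or
 9:               remove from E a chosen subset of C containing ab,
                  record a chosen set from 𝒩(Z), G ← Build, and pop
10: if G is admissible, output its PAG
```

**Algorithm 1:** One run of robust causal inference

The algorithm tries every description of $O(k\log n)$ bits, which gives the advice and the non-default choices. It abandons a run if the description is invalid, if Build fails, or if an iteration of line 3 neither skips nor deletes. When $k\ge n^2$ it enumerates all admissible MAGs instead.

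Let $\mathcal L$ be the resulting list of PAGs. The *merged graph* has an edge wherever some listed PAG has one. It shows a tail or arrowhead if all listed PAGs with that edge show this mark, and a circle otherwise.

**Theorem 1.** The algorithm is sound and complete for every table and every budget $(p,e)$. In time $|\mathcal F|\,n^{O(k+1)}$, where $k=p+e$, it returns a list of at most $n^{O(k)}$ PAGs with these properties:

1. Every system in a listed class is admissible.
2. For every admissible system, some system in a listed class satisfies exactly the same causal statements. The MAG of the latter contains every edge of the MAG of the former, with the same marks.

Hence a causal statement is identifiable iff it holds throughout the listed classes. The list is empty iff no system is admissible. Otherwise the merged graph shows exactly the invariant non-adjacencies and edge marks.

For $\mathcal F=2^V$, the invariant adjacencies can also be found, in time $4^n n^{O(k+1)}$.

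The exponential dependence on $k$ cannot be removed.

**Theorem 2.** Let $\mathcal F=2^V$, with budget either $(k,0)$ or $(0,k)$. Under the Exponential Time Hypothesis, the invariant non-adjacencies cannot be computed in time $2^{O(n)+o(k)}$, even if an admissible system is promised to exist. Nor, for any $\varepsilon>0$, can they be computed in time $2^{O(n)}$ for all $k\le n^{1+\varepsilon}$.

## 6 Discussion and conclusion

Soundness and completeness survive the loss of all information about $k$ unknown pairs. The hidden separators that matter for the causal order can be reconstructed from the other answers with $O(k\log n)$ guessed bits.

For the full table, complete inference is polynomial in the number of tests up to $k=O(n/\log n)$. Under the Exponential Time Hypothesis, this does not extend to $k=n^{1+\varepsilon}$. For tests of order at most $d$, the marks and non-adjacencies take time $n^{d+O(k+1)}$.

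A factor $\log n$ remains between the exponents of the upper and lower bounds. The constants have not been optimized, and the algorithm reads the whole table, so it does not speed up error-free discovery in sparse graphs. Errors scattered over most pairs are outside its useful range.

## Appendix A. Proofs

We repeatedly use the following observation.

$(\star)$ *If $u\notin\Sigma$ and $u\not\preceq z$ for all $z\in B-u$, then no edge inside $\operatorname{an}(B)$ has a tail at $u$.*

Indeed, such an edge would be $u\to s$ with $s\notin\Sigma$ and $s\preceq z\in B$. Acyclicity gives $z\ne u$, a contradiction.

Given $a\perp b\mid W$ in $M$, the two *sides* are the block of $a$ in $\operatorname{an}(a,b,W)$, computed in $M$, and the rest of $\operatorname{an}(a,b,W)$. By Lemma 1, $a$ and $b$ lie on opposite sides. Every edge of $M$ between the sides has a tail in $W$.

**Lemma 1**

*Proof.* An m-connecting path consists of nodes anterior to $\{x,y\}\cup Z$, and its nodes in $Z$ are colliders. So it is a $Z$-path inside $\operatorname{an}(x,y,Z)$. Conversely, such a $Z$-path has no noncollider in $Z$. Its colliders lie outside $\Sigma$, so they are ancestors of $\{x,y\}\cup Z$. This implies m-connection. For both facts see Richardson and Spirtes (2002, Lemmas 3.13 and 3.14).

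For item 1, a path witnessing the failure of either proposed separator would also be a $Z$-path inside $\operatorname{an}(x,y,Z)$. Item 2 is contraction followed by decomposition.

For item 3, suppose both separations fail, and concatenate the two witnessing $(Z-w)$-paths. By $(\star)$, the resulting walk has no tail at $w$. It therefore contains a $Z$-path from $x$ to $y$ inside $\operatorname{an}(x,y,Z)$. □

**Lemma 3**

*Proof.* Directed edges of $M^E$ follow $\preceq$, and $M^E$ contains $M$. An arrowhead at $x$ on $xy$ means $x\not\preceq y$, so $x$ is neither in $\Sigma$ nor an ancestor of $y$. Undirected edges lie within $\Sigma$. Thus $M^E$ is a model with the same order. The claims about separations follow from Lemma 1, since $\operatorname{an}$ does not depend on $E$.

If $M^E$ is maximal, take its canonical DAG: replace each bidirected edge by a latent parent and each undirected edge by a selection child. The MAG of this system is $M^E$ (Richardson and Spirtes, 2002, §6). Now give each node of $\Sigma$ a private selection child. These nodes have no parents, so no separation or edge mark changes, and the observed ancestors of $S$ are exactly $\Sigma$. □

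**Lemma 4**

*Proof.* Take a $W$-path from $x$ to $y$ in $M^{E'}$ inside $\operatorname{an}(x,y,W)$, and cut it at every node outside $W$. Some piece has its endpoints $a,b$ on opposite sides. Its interior nodes, if any, are colliders in $W$. Since $\operatorname{an}(a,b,W)\subseteq\operatorname{an}(x,y,W)$, Lemma 1 gives $a\perp b\mid W$ in $M$. □

**Lemma 5**

*Proof.* We first note two consequences of Proposition 2.

*(i) If $qx$ has a fixed arrowhead at $x$, then $x\not\sqsubseteq q$.* Suppose a path witnesses $x\sqsubseteq q$. Let $q_1,\dots,q_m$ be the initial nodes of its non-plain edges, in order. Here $m\ge1$, since $x$ and $q$ are in different buckets. Items 2 and 3 give $q_1\to\cdots\to q_m\to q$ in $G$. As $q_1$ is in the bucket of $x$, the edge $qq_1$ has an arrowhead at $q_1$. This contradicts that $G$ is ancestral.

*(ii) If $x\sqsubseteq z\sqsubseteq x$, then $x$ and $z$ share a bucket.* A non-plain edge on a path witnessing $x\sqsubseteq z$ would contradict (i).

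Take a shortest collider path $a,w_1,\dots,w_r,b$ in $H$ with interior in $W$. By item 4, its arrowheads at the $w_i$ are fixed. Let $t_i$ be $\preceq$-maximal among the nodes of $W$ in the bucket of $w_i$, and put $t_0=a$, $t_{r+1}=b$. By item 3, consecutive $t_i$ are adjacent, and these edges have fixed arrowheads at $t_1,\dots,t_r$.

Some consecutive pair lies on opposite sides. Call it $xy$, with $x\in W$. Then $x\not\preceq y$, and $x\not\sqsubseteq y$ by (i). Let $Z$ be the set in (1). Suppose $M$ has a $Z$-path $\pi$ from $x$ to $y$ inside $I=\operatorname{an}(x,y,Z)$.

Every node of $I$ is in $\operatorname{Poss}(x,y)\cup\Sigma$. A node of $\Sigma$ adjacent to $\operatorname{Poss}(x,y)$ belongs to $\operatorname{Poss}(x,y)$. Hence $\pi$ stays in $\operatorname{Poss}(x,y)$, and its nodes in $W$ belong to $Z\cup\{x,y\}$.

Suppose $x\preceq z$ for some $z\in Z$. Then $x\sqsubseteq z$, so $z\not\sqsubseteq y$, and therefore $z\sqsubseteq x$. By (ii), $z$ is in the bucket of $x$, contrary to the maximality of $x$. So $(\star)$ shows that $\pi$ has no tail at $x$. If $y\in W$, the same argument applies to $y$.

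Thus $\pi$ is a $W$-path of $M$ inside $\operatorname{an}(a,b,W)$ between opposite sides, which is impossible. □

**Lemma 7**

*Proof.* Let the path be $a,w_1,\dots,w_r,b$. Let $C$ be the block of $\operatorname{an}(W)$ in $H$ that contains its interior. Put $D=C\cap W$, and let $Q$ be the scope of $C$.

A node of $W\cap\Sigma$ is a block by itself, so $D\cap\Sigma=\emptyset$. Every node of $C\setminus\Sigma$ has a directed path to $W$, and the first node of $W$ on that path lies in $C$. Hence $C\cup Q\subseteq\operatorname{an}(D)=\operatorname{an}(Q)$.

Choose maximal elements $t,t'$ of $D$ with $w_1\preceq t$ and $w_r\preceq t'$. Then $t\not\preceq a$ and $t'\not\preceq b$, so $t\preceq b$ and $t'\preceq a$. It follows that $a$ and $b$ are incomparable, and that neither lies in $\operatorname{an}(W)$.

*Step 1: the discrepancy.* Choose $(u,v)$ as follows:

- $(t,a)$, if $t$ is on the side of $b$;
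- otherwise $(t',b)$, if $t'$ is on the side of $a$;
- otherwise $(t,t')$.

Then $u$ and $v$ are on opposite sides. Put $Z=Q\setminus\{u,v\}$ and $I=\operatorname{an}(Q,v)$. The set $I$ omits $a$ or $b$, so $I\subsetneq\operatorname{an}(a,b)$.

In $H$, a $W$-path inside $I$ joins $u$ to $v$. It runs through $C$, followed by an end edge of the collider path if $v\in\{a,b\}$. So $Z$ does not separate them in $H$.

Suppose $M$ has a $Z$-path $\pi$ from $u$ to $v$ inside $I$. By $(\star)$ it has no tail at $u$, nor at $v$ if $v\in W$. So it has no tail in $Q$. We show by induction along $\pi$ that every node lies in $C$ and on the side of $u$.

Let $s$ be such a node and $s'$ the next one. A tail at a node of $W$ on the edge $ss'$ would be a tail in $Q$, by the definition of scope. So there is none, and $s'$ is on the side of $u$. If $s'\notin\operatorname{an}(W)$, then $v\in\{a,b\}$, and $s'$ has a directed path to $v$ in $M$ that avoids $W$. That would put $s'$ on the side of $v$. Hence $s'\in\operatorname{an}(W)$, and so $s'\in C$.

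The induction puts $v$ on the side of $u$, a contradiction. So $(u,v\mid Z)$ is a discrepancy.

*Step 2: a description of $Q$ by separations.* Call $B\subseteq W$ *tight* if no $x,y\in B$ are separated by a set $Y$ with $B\setminus\{x,y\}\subseteq Y\subseteq W$. This is a variant of the parametrizing sets of Hu and Evans (2020). Equivalent models have the same tight sets. In any model:

*(T1) If $B$ is contained in the scope of a proper block of $\operatorname{an}(B)$, then $B$ is tight.* Indeed, any $x,y\in B$ are joined through the block by a walk inside $\operatorname{an}(B)$ whose only tails in $W$ are at $x$ and $y$.

*(T2) If $B$ is tight and $x\in B\setminus\Sigma$ is maximal in $B$, then $B$ is contained in the scope of the block of $x$ in $\operatorname{an}(B)$.* For $y\in B-x$, apply tightness to $Y=(W\cap\operatorname{an}(B))\setminus\{x,y\}$. By $(\star)$, the resulting $Y$-path has no tail at $x$. Its only possible tail in $W$ is at its endpoint $y$, so $y$ is in the scope.

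In $H$, the set $C$ is also a block of $\operatorname{an}(Q)$, so $Q$ is tight by (T1). Let $c\in W\setminus Q$. Since $c\preceq a$ or $c\preceq b$, one of $t,t'$ is maximal in $Q+c$. Its block in $\operatorname{an}(Q+c)$ is contained in $C$. If $Q+c$ were tight, (T2) would give $c\in Q$. Thus $Q$ is tight, and no one-node extension of it is tight.

*Step 3: recovering $Q$ from $G$.* In this step, order and blocks refer to $G$. By Proposition 2(2), $\Sigma_G\subseteq\Sigma$, so $t\in Q\setminus\Sigma_G$. Choose a maximal element of $Q\setminus\Sigma_G$. By (T2), $Q$ is contained in the scope of its block $C^*$ in $\operatorname{an}_G(Q)$.

For any $c$ in that scope, $\operatorname{an}_G(Q+c)=\operatorname{an}_G(Q)$, so $Q+c$ is tight by (T1). Hence the scope equals $Q$.

Suppose $C^*$ is not a block of $\operatorname{an}_G(W)$. Then an edge with no tail in $W$ joins it to some $s\in\operatorname{an}_G(W)\setminus\operatorname{an}_G(Q)$. Follow a directed path from $s$ to its first node $c$ in $W$, possibly $c=s$. Then $c\notin Q$. The block of $\operatorname{an}_G(Q+c)$ containing $C^*$ also contains $c$, so $Q+c$ is tight by (T1). This contradiction shows that $Q\in\operatorname{Sc}(W)$. □

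**Lemma 8**

*Proof.* Suppose the current set $Z'$ separates $a,b$ in $M$ and satisfies neither alternative. We show that the sequence continues with another separator. This suffices, since the sets shrink and the empty set satisfies the first alternative.

If rule 1 applies, its separation also holds in $M$, and Lemma 1(2) gives the claim.

Otherwise, let $w$ be the latest node of $Z'\setminus\operatorname{an}(a,b)$. Then $w\notin\operatorname{an}(a,b,Z'-w)$. By Lemma 1(3), $w\perp v\mid Z'-w$ holds in $M$ for some $v\in\{a,b\}$. Since rule 1 does not apply, this is a discrepancy. Hence $wv\in\mathcal C$ and $w\in U$.

Suppose $w\notin X_{ab}$. Since $w\notin\operatorname{an}(a,b)$, there is a top $v'$ later than $w$ with $wv'\notin\mathcal C$. In particular $v'\ne v$. Two facts follow.

- Every node of $\operatorname{an}(v,Z')\setminus\operatorname{an}(a,b)$ is no later than $w$, and hence earlier than $v'$.
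- We have $v'\notin\operatorname{an}(v,Z')$. Indeed, $v'\not\preceq v$ because $v'$ is a top. If $v'\preceq z\in Z'$, then $z$ is later than $w$ and so lies in $\operatorname{an}(a,b)$, which also contradicts that $v'$ is a top.

Since $2^{\nu(v')}$ exceeds the sum of all smaller weights, $\operatorname{rank}(v,Z')<\operatorname{rank}(a,b)$. This is the second alternative, which we excluded.

So $w\in X_{ab}$. As $X_{ab}$ is disjoint from $\operatorname{an}(a,b)$, rule 2 removes precisely $w$. Lemma 1(1), with $I=\operatorname{an}(a,b,Z'-w)$, shows that $Z'-w$ is a separator. □

**Lemma 9**

*Proof.* Any edge of $H$ with a separator in $M$ that is a proper subset of $W$ forms a lead.

(1.) Apply Lemma 4 to $H-N(W)$. The resulting $a,b$ are not adjacent in that graph, so they are joined by a collider path with nonempty interior in $W$.

- If $ab\notin E$, Lemma 5 gives a lead.
- If $ab\in E$ and $W\not\subseteq\operatorname{an}(a,b)$, then $(ab,W)$ is a lead.
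- Otherwise, Lemma 7 followed by Corollary 6 gives a lead.

Each case uses at most two operations.

(2.) Put $A=\operatorname{an}(a,b)$. By Lemma 1(1), $(a,b\mid Z\cap A)$ is a discrepancy given a proper subset of $W$. So $ab\in\mathcal C$, and Lemma 8 applies. In its second alternative, Corollary 6 gives a lead of smaller rank.

In its first alternative, $Z^*\subseteq Z\cap A\subsetneq W$. Let $N$ consist of the edges $xy$ of $H$ with $\operatorname{an}(x,y)=A$ whose endpoints are separated by $Z^*$ in $M$. Then $ab\in N\subseteq\mathcal C$. If $Z^*$ separates all these pairs in $H-N$, we are done.

Otherwise Lemma 4 gives $a',b'\in A$ that are separated by $Z^*$ in $M$, and joined in $H-N$ by an edge or by a collider path through $Z^*$. There are three cases.

- *$a'b'\in E$ and $\operatorname{an}(a',b')\ne A$.* Then $(a'b',Z^*)$ is a lead of smaller rank.
- *$a'b'\in E$ and $\operatorname{an}(a',b')=A$.* Then $a'b'\in N$, so the path has nonempty interior. Lemma 7 and Corollary 6 give a lead of smaller rank.
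- *$a'b'\notin E$.* Lemma 5 gives a lead on an edge $xy$ inside $A$, with $x\in Z^*$ and $x\not\preceq y$. The node $x$ is outside $\Sigma$ and is a proper ancestor of $a$ or $b$. That endpoint cannot lie in $\operatorname{an}(x,y)$, so the rank is smaller.

Each case uses at most three operations. □

**Theorem 1**

*Proof.* Item 1 is ensured by line 10. For $k\ge n^2$, enumerating the $2^{O(n^2)}$ MAGs meets all the claims. So assume $k<n^2$.

*A run for each admissible system.* Let $M$ be its model, and take correct advice. We make choices that maintain the following invariant:

> $E$ contains the skeleton of $M$, and every recorded separation holds in $H=M^E$.

It holds initially. It implies that $H$ is maximal, that Build succeeds, and that $G$ is equivalent to $H$. By Lemma 3, separations of $G$ are true in $M$ and persist through later deletions.

Choose SKIP exactly when the answer under examination is wrong. Otherwise the disagreement in line 3 is a discrepancy.

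The hypothesis of Lemma 9 then holds. A query given a proper subset of $W$ belongs to the table. If its pair is outside $\mathcal C$, its answer is correct, and $G$ has agreed with it since line 2 passed it.

If $W$ is stable, use DELETE to remove $N(W)$. The part outside $\mathcal C$ is read correctly from $T$, and we choose the rest. Stability preserves the invariant and removes the discrepancy. In particular $N(W)\neq\emptyset$.

If $W$ is not stable, use REPAIR, starting with the lead from Lemma 9(1). Apply Lemma 9(2) to the top entry. Either push a lead of smaller rank, or delete $N$, record $Z^*$ and pop. Such a deletion preserves the invariant and creates no new discrepancy.

Ranks strictly decrease towards the top of the stack, and all pairs in $N$ have the rank of the top entry. Hence the other entries remain leads, and no pair occurs twice on the stack. A popped pair has been deleted and cannot return. So the repair terminates, and there are at most $|\mathcal C|\le k$ pushes *in the entire run*.

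At the end, $H$ agrees with every correct answer outside $\mathcal C_0$. It is therefore admissible, and its PAG is listed. Lemma 3 gives the system required in item 2.

*Length of the description.* There are at most $e$ skips. Every other iteration of line 3 deletes a pair, so there are at most $n^2+e$ iterations. Every non-default iteration is a skip or deletes a pair of $\mathcal C$. There are thus at most $2k$ of them, and each index takes $O(\log n)$ bits.

Naming the deleted pairs of $\mathcal C$ takes $O(k\log n)$ bits in total. There are at most $2k$ pushes and pops, and each names at most a pair and a member of a family of size $n^{O(1)}$. With the advice, the total is $O(k\log n)$ bits.

So $n^{O(k)}$ runs suffice. Each scans the table, performs polynomially many further operations, and checks admissibility. This takes time $|\mathcal F|\,n^{O(1)}$.

*Invariant features.* By items 1 and 2, an edge with given marks occurs in an admissible MAG iff it occurs in a member of a listed class. The claims about the merged graph follow, as do those about causal statements and the empty list.

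For adjacencies when $\mathcal F=2^V$, repeat the algorithm once for each query $q$. Set its answer to "independent", and examine it even if its pair is in $\mathcal C_0$. Keep the original table for line 10. If an admissible $M$ satisfies $q$, the run above ends with an admissible $G$ that satisfies $q$. So an adjacency is invariant iff it occurs in all these outputs. The repetition costs a factor of at most $n^22^n$. □

**Theorem 2**

*Proof.* Under the Exponential Time Hypothesis, the vertex cover number $\tau$ of a graph $\Gamma$ with $m$ vertices and maximum degree 3 cannot be computed in time $2^{o(m)}$ (Impagliazzo et al., 2001; Johnson and Szegedy, 1999). We may assume that $\Gamma$ has an isolated vertex $i_0$. We encode $\Gamma$ on $O(m^{2/3})$ variables by grouping vertices, in the manner of Cygan et al. (2017).

*Rows.* Attach a pendant vertex $i'$ to each vertex $i$, and put $s=\lceil m^{1/3}\rceil$. Assign each of the $2m$ vertices $x$ to a *row* $h(x)$, with at most $s$ vertices per row, so that distinct edges map to distinct pairs of different rows.

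This can be done greedily with $O(m/s+s)$ rows. A new vertex avoids the at most $2m/s$ full rows, the at most 16 rows of vertices within distance two, and the at most $16s$ rows already linked to the row of a neighbour.

The *marked pairs* are $P_i=\{h(i),h(i')\}$ for vertices $i$ of $\Gamma$, and $P_{ij}=\{h(i),h(j)\}$ for edges $ij$ of $\Gamma$. They are all distinct.

*Colours.* A row *owns* the edges of $\Gamma$ at $i$ if it belongs to $P_i$. Colour the edges so that distinct edges owned by the two rows of a marked pair, one by each, get different colours. An edge has at most four owners. Each row is in at most $4s$ marked pairs and owns at most $3s$ edges. So a set $K$ of $48s^2+1$ colours suffices. Let $\lambda(P_i)$ be the set of colours at $i$, and put $\lambda(P_{ij})=\emptyset$.

*The table.* The variables are the rows and the *upper nodes*. The latter are the colours and one node $c_u$ for each row $u$. Thus $n=O(m^{2/3})$. The table answers "independent" in exactly two cases:

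- for two upper nodes, given any set of upper nodes;
- for a marked pair $uv$, given $(K\setminus\lambda(uv))\cup\{c_u,c_v\}$.

*From a cover to a system.* Let $X$ be a vertex cover, and put
$$B(u)=\bigcup\{\lambda(P_i):u\in P_i,\ i\notin X\}.$$
Join an upper node $c$ to a row $u$ by $c\leftrightarrow u$ if $c\in B(u)$ or $c=c_w$ with $w\ne u$. Otherwise use $c\to u$. Upper nodes are mutually non-adjacent. Call a marked pair *retained* unless it is $P_i$ with $i\in X$. Join two rows by a bidirected edge unless they form a retained pair. This graph is ancestral.

For a retained pair $uv$ we have $B(u)\cap B(v)=\lambda(uv)$. The inclusion $\supseteq$ is immediate. Conversely, by the colouring rule a common colour comes from a single edge of $\Gamma$. That edge has only one endpoint $i$ outside $X$, so $uv=P_i$ and the colour is in $\lambda(P_i)$.

Two upper nodes are separated exactly by the sets that contain no row. A separator of a retained pair $uv$ contains no row $w$, because of the path $u\leftrightarrow c_w\leftrightarrow v$ and the edge $c_w\to w$. It must contain every parent of $u$ or $v$, and no other upper node. That set does separate them, and it equals $(K\setminus\lambda(uv))\cup\{c_u,c_v\}$.

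The graph is therefore a MAG that disagrees with exactly $|X|$ answers. It makes $P_i$ adjacent for each $i\in X$.

*From a system to a cover.* Suppose a system agrees with all answers about a marked pair $uv$. Its separator is then unique, so by Lemma 1(1) it equals $\operatorname{an}(u,v)\setminus\{u,v\}$. Hence $\lambda(uv)=K\setminus\operatorname{an}(u,v)$.

Let the edge $ij$ have colour $c$. Agreement on $P_i$ and $P_j$ gives $c\notin\operatorname{an}(h(i),h(j))$. Agreement on $P_{ij}$ gives the opposite. So one of these three pairs carries a wrong answer. Taking $i$ for each such $P_i$, and one endpoint for each such $P_{ij}$, gives a vertex cover. Thus every system disagrees with $T$ on at least $\tau$ pairs other than $P_{i_0}$.

*Conclusion.* For either budget, admissible systems exist whenever $k\ge\tau$. In that range, $P_{i_0}$ is an invariant non-adjacency iff $k=\tau$, since for larger $k$ we can add $i_0$ to a minimum cover. Trying $k=m,m-1,\dots$ until this non-adjacency is reported finds $\tau$ without violating the promise. Time $2^{O(n)+o(k)}$ would make the total $2^{o(m)}$.

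For the last claim we may assume $\varepsilon<1/2$. Add unused colours until $n=\lceil m^{1/(1+\varepsilon)}\rceil$. Then every budget used satisfies $k\le n^{1+\varepsilon}$, while $2^{O(n)}=2^{o(m)}$. □
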